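# Negative association of stratified size-biased samples drawn without replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Doosti and Dewan (2010) studied wavelet density estimation from size-biased samples that are assumed to be negatively associated (NA) within strata. We ask which biasing functions $g$ produce NA samples when a finite population is sampled without replacement. For rejective sampling, the observations are NA for all populations and all sample sizes if and only if
$$g(y)\le g(x)+g(z)\qquad\text{whenever } x<y<z .$$
This extends a theorem of Joag-Dev and Proschan (1983) from equal weights to a class containing all monotone weights. If the design is calibrated so that each observation has exactly the size-biased law, the criterion becomes quasi-convexity of $g$. For successive sampling, only constant $g$ qualifies. For strata that share one population, we give an exact criterion for negative dependence between two strata. We also give a sufficient condition, not claimed to be sharp, for NA of any number of strata with nearly constant biasing functions.

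*Key words and phrases:* Negative association, size-biased sample, stratified sample, rejective sampling, successive sampling, weighted random permutation.

## 1 Introduction

A size-biased observation has density $gf^X/\mu$, where $f^X$ is the density of interest, $g$ is a biasing function and $\mu=\int gf^X$. Ramirez and Vidakovic (2010) estimated $f^X$ by wavelets from several strata of independent observations of this kind. Doosti and Dewan (2010) allowed association within the strata. Later work on biased and negatively associated data includes Liu and Xu (2016) and Kou and Chesneau (2022).

**Definition 1.1** *Random variables $Y_1,\dots,Y_n$ are negatively associated (NA) if*
$$\mathrm{Cov}\{F(Y_k,k\in A),\,G(Y_k,k\in B)\}\le 0$$
*for all disjoint $A,B\subset\{1,\dots,n\}$ and all bounded coordinatewise increasing functions $F,G$.*

Throughout, "increasing" is meant in the weak sense.

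In these papers NA is a hypothesis on the biased observations. The standard source of NA in statistics is sampling without replacement, but the theorem of Joag-Dev and Proschan (1983) which says so requires equal weights, that is, no size bias. So when is a size-biased sample NA?

Most earlier work on unequal weights concerns the *inclusion indicators* of the units. Under rejective sampling these are NA whatever the weights; see Brändén and Jonasson (2012) and Bertail and Clémençon (2019). Under successive sampling they can be positively correlated (Alexander (1989)). The *observations* form a different random vector, whose dependence involves the ordering of the population values. The closest work known to us is Ben-Hamou, Peres and Salez (2018). They compare successive sampling with sampling with replacement in the increasing convex order when the weights are monotone. They also remark that it is unclear whether NA of the observations extends to such weights.

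We determine the biasing functions that give NA for all populations and sample sizes under three designs, which are defined in Section 2.

| Design | Necessary and sufficient condition |
|---|---|
| Rejective | $g(y)\le g(x)+g(z)$ for all $x<y<z$ |
| Calibrated rejective | $g(y)\le \max\{g(x),g(z)\}$ for all $x<y<z$ |
| Successive | $g$ is constant |

Thus length bias, $g(x)=x$, gives NA samples under the first two designs. The third line answers the question of Ben-Hamou, Peres and Salez in the negative. We also treat strata that are dependent because no unit may be recorded twice.

The main proof superposes two independent samples and splits the resulting graph into paths and cycles. This device is classical for matchings (Heilmann and Lieb (1972)). Here, together with the inequality of Harris (1960), it reduces the problem to an inequality on three points.

Section 2 describes the designs and proves four lemmas. Section 3 contains the theorems and some consequences.

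## 2 Preliminaries

Fix $S\subset\mathbf R$. A *biasing function* is a map $S\to(0,\infty)$. A *population* is a fixed list $x_1\le\dots\le x_N$ of points of $S$, with repetitions allowed. Given $n\le N$ and a positive $n\times N$ matrix $w$, let $\sigma=(\sigma_1,\dots,\sigma_n)$ be a random vector of distinct elements of $\{1,\dots,N\}$ with
$$\mathbf P\{\sigma=(i_1,\dots,i_n)\}\ \propto\ \prod_{k=1}^n w_{k i_k}. \tag{2.1}$$
We call $k$ a *draw* and $i$ a *unit*, and we observe $Y_k=x_{\sigma_k}$. Since $Y_k$ is an increasing function of $\sigma_k$, the observations are NA whenever $\sigma$ is.

**Definition 2.1**

(a) *The sample is rejective (Hájek (1964)) if $w_{ki}=g(x_i)$. It then consists of independent size-biased draws conditioned on selecting distinct units.*

(b) *It is a non-overlapping stratified sample if the draws are divided into $M$ strata and $w_{ki}=g_m(x_i)$ for $k$ in stratum $m$.*

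(c) *It is calibrated rejective if $w_{ki}=w_i$ is chosen so that unit $i$ is included with probability $\pi_i=ng(x_i)/\sum_jg(x_j)$. Here we require $\pi_i<1$ for all $i$.*

(d) *A successive sample is not defined by (2.1). Its units are drawn one at a time, with probabilities proportional to $g(x_i)$ among the units not yet drawn.*

For any $\pi\in(0,1)^N$ with sum $n$, the weights in (c) exist and are unique up to a common factor (Chen, Dempster and Liu (1994)). This is the maximum entropy design. Under it $\mathbf P(\sigma_k=i)=\pi_i/n$, so each $Y_k$ has exactly the size-biased law of the population.

Let $x\ne z$ be the two extreme values of the population, in either order. Then $1\{Y_1=z\}$ and $1\{Y_2=x\}$ are monotone in opposite directions, so NA implies
$$\mathbf P(Y_1=z,Y_2=x)\ge \mathbf P(Y_1=z)\mathbf P(Y_2=x). \tag{2.2}$$

We use Harris' inequality in the following form: an increasing function and a decreasing function of independent random variables have non-positive covariance.

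The first two lemmas concern positive vectors $u,v$ satisfying
$$\frac{u_a}{u_b}+\frac{v_c}{v_b}\ge1\qquad\text{whenever } a<b<c \text{ or } c<b<a. \tag{2.3}$$
This condition is unchanged when $u$ and $v$ are interchanged.

**Lemma 2.1** *Assume (2.3), and let $\phi,\psi$ be increasing functions on a set of three units. Then, summing over the six orderings $(a,b,c)$ of this set,*
$$\sum_{(a,b,c)}\frac{\{\phi(b)-\phi(a)\}\{\psi(b)-\psi(c)\}}{v_au_c}\ \ge 0 .$$

**Proof:** Call the units $1<2<3$. The sum is bilinear and is unaffected by adding constants to $\phi$ or $\psi$. So we may take each of $\phi,\psi$ to be $1_{\{3\}}$ or $-1_{\{1\}}$.

If $\phi=\psi$, all terms are non-negative. If $\phi=1_{\{3\}}$ and $\psi=-1_{\{1\}}$, only the orderings $(2,3,1)$, $(3,1,2)$ and $(3,2,1)$ contribute. Their sum is
$$\frac1{v_2u_1}+\frac1{v_3u_2}-\frac1{v_3u_1}=\frac1{u_1v_3}\Big(\frac{v_3}{v_2}+\frac{u_1}{u_2}-1\Big)\ge0 .$$
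The remaining case follows by interchanging the units 1 and 3. □

**Lemma 2.2** *Partition the draws into sets $A$ and $B$. In (2.1) let $w_{ki}=u_i$ for $k\in A$ and $w_{ki}=v_i$ for $k\in B$, and assume (2.3). Then*
$$\mathrm{Cov}\{F(\sigma_A),G(\sigma_B)\}\le0$$
*for all increasing functions $F$ on $\{1,\dots,N\}^A$ and $G$ on $\{1,\dots,N\}^B$.*

**Proof:** The law of $\sigma$ is invariant under permutations of the draws within $A$ and within $B$. Averaging over these permutations, we may assume that $F$ and $G$ are symmetric functions. We abbreviate $F(\sigma_A)$ and $G(\sigma_B)$ to $F(\sigma)$ and $G(\sigma)$. If $\sigma'$ is an independent copy of $\sigma$, the covariance equals $\mathbf E[F(\sigma)\{G(\sigma)-G(\sigma')\}]$.

*Step 1: reduction to one component.* For each draw $k$, place an edge labelled $k$ from $\sigma_k$ to $\sigma_k'$. Every unit has in-degree and out-degree at most one. The edges therefore form disjoint directed paths and cycles, a loop counting as a cycle.

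Condition on the label set and the vertex set of every component, and number the components by their smallest labels. The weight of $(\sigma,\sigma')$ is a product over components, and the vertex sets are disjoint. Hence the restrictions of $(\sigma,\sigma')$ to the different label sets are conditionally independent. The law of each restriction is invariant under interchanging $\sigma$ and $\sigma'$.

Let $\tau^j$ agree with $\sigma'$ on the first $j$ components and with $\sigma$ on the others. Then
$$F(\sigma)\{G(\sigma)-G(\sigma')\}=\sum_jF(\sigma)\{G(\tau^{j-1})-G(\tau^j)\}.$$
In the $j$th term, condition also on all components other than the $j$th. Then $F$ and $G$ become symmetric increasing functions of the $A$-coordinates and $B$-coordinates of that component; we keep the same letters for them. By the invariance just noted, the conditional mean of the term is $\frac12\mathbf E\Psi$, where
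$$\Psi=\{F(\sigma)-F(\sigma')\}\{G(\sigma)-G(\sigma')\}$$
and $\sigma,\sigma'$ are now restricted to this component. It suffices to show that $\mathbf E\Psi\le0$.

*Step 2: reduction to an alternating component.* If all labels lie in $A$, or all lie in $B$, then $\Psi=0$. Otherwise condition on the order of the labels along the directed path or cycle. The vertices may then occupy the positions in any order, with probability proportional to a product of vertex weights. A vertex $i$ has weight

- $u_i^2$ between two $A$-edges, and $v_i^2$ between two $B$-edges;
- $u_iv_i$ between an $A$-edge and a $B$-edge;
- $u_i$ or $v_i$ at an end of a path, according to the type of its edge.

A vertex between two $A$-edges occurs in both $\sigma_A$ and $\sigma_A'$, and similarly for $B$. Condition on the vertices in all such positions. Since $F$ and $G$ are symmetric, these vertices can be absorbed into them as fixed arguments. This contracts every run of edges of one type to a single edge. We are left with a path or cycle whose edges alternate between $A$ and $B$. All its vertices have weight $u_iv_i$, except the ends of a path.

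*Step 3: three cases.* In each case we group some vertices of weight $u_iv_i$ into pairs $(\xi_t,\eta_t)$ and condition on the unordered pairs. The indicators $\epsilon_t=1\{\xi_t>\eta_t\}$ are then independent fair coins, independent of the arrangement of the remaining vertices. The vector $\xi$ increases with $\epsilon$, the vector $\eta$ decreases with $\epsilon$, and the two vectors have the same law. For a path $z_0\to z_1\to\dots\to z_\ell$ we may assume, by the symmetry of (2.3), that the first edge is an $A$-edge.

(i) *A cycle.* Let $\xi$ list the tails of the $A$-edges and $\eta$ their heads. Then
$$\Psi=\{F(\xi)-F(\eta)\}\{G(\eta)-G(\xi)\}.$$
The first factor increases with $\epsilon$. The second decreases with $\epsilon$ and has mean zero. Harris' inequality gives $\mathbf E\Psi\le0$.

(ii) *A path with $\ell=2r+1$.* Let $\xi=(z_2,z_4,\dots,z_{2r})$ and $\eta=(z_1,z_3,\dots,z_{2r-1})$. Then
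$$\Psi=\{F(z_0,\xi)-F(z_\ell,\eta)\}\{G(\eta)-G(\xi)\}.$$
Given $z_0$ and $z_\ell$, the argument of (i) applies.

(iii) *A path with $\ell=2r$.* Put $(a,b,c)=(z_0,z_1,z_{2r})$, $\xi=(z_2,z_4,\dots,z_{2r-2})$ and $\eta=(z_3,z_5,\dots,z_{2r-1})$. The last two vectors are empty if $r=1$. Then
$$\Psi=\{F(a,\xi)-F(b,\eta)\}\{G(b,\eta)-G(c,\xi)\}.$$
Let $\phi(i)$ and $\psi(i)$ be the averages of $F(i,\xi)$ and $G(i,\xi)$ over the coins. Both are increasing in $i$. Harris' inequality gives
$$\mathbf E(\Psi\mid a,b,c)\le-\{\phi(b)-\phi(a)\}\{\psi(b)-\psi(c)\}.$$
The set $\{a,b,c\}$ is fixed by the conditioning. Its ordering has probability proportional to $u_a\cdot u_bv_b\cdot v_c$, and hence to $1/(v_au_c)$. Lemma 2.1 now gives $\mathbf E\Psi\le0$. □

The next lemma shows that (2.3) cannot be relaxed.

**Lemma 2.3** *Let $y$ lie strictly between $x$ and $z$, and suppose that $g_1(x)/g_1(y)+g_2(z)/g_2(y)<1$. Take a population with one unit at $x$, one at $z$ and $K$ at $y$. Let $n=2$ and $w_{ki}=g_k(x_i)$. Then (2.2) fails for large $K$.*

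**Proof:** Rescale so that $g_1(y)=g_2(y)=1$. The normalizing constant in (2.1) is
$$Z=K^2+K\{g_1(x)+g_1(z)+g_2(x)+g_2(z)-1\}+g_1(x)g_2(z)+g_1(z)g_2(x).$$
The three probabilities in (2.2) are, in order,
$$\frac{g_1(z)g_2(x)}{Z},\qquad \frac{g_1(z)\{K+g_2(x)\}}{Z},\qquad \frac{g_2(x)\{K+g_1(z)\}}{Z}.$$
So (2.2) is equivalent to $K\{g_1(x)+g_2(z)-1\}+g_1(x)g_2(z)\ge0$, which is false for large $K$. □

The last lemma is needed only for Theorem 3.4. Put $\kappa=21/20$, and consider square matrices with
$$w_{ki}w_{lj}\le\kappa\, w_{kj}w_{li}\qquad\text{for all }k,l,i,j. \tag{2.4}$$
This property passes to transposes and submatrices. Write $\sigma^{kl}$ for $\sigma$ with coordinates $k$ and $l$ interchanged. This interchange alters the probability (2.1) by a factor in $[1/\kappa,\kappa]$. For a matrix of order $d$ it follows that
$$\frac1{\kappa d}\le\mathbf P(\sigma_k=i)\le\frac\kappa d. \tag{2.5}$$
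Also, let $h(U)>0$ have mean one and satisfy $\max h\le\kappa\min h$. Then $1/\kappa\le h\le\kappa$ and $\max h-\min h\le1/20$. Therefore, for any $F$,
$$|\mathrm{Cov}\{F,h(U)\}|\le\tfrac1{40}\,\mathbf E|\mathbf E(F\mid U)-\mathbf EF|. \tag{2.6}$$

**Lemma 2.4** *Let $w$ be a square matrix of order $d$ satisfying (2.4), and let $F$ be any function of $\sigma$. Put*
$$T_k=\mathbf E|\mathbf E(F\mid\sigma_k)-\mathbf EF|,\qquad \Delta_{kl}=\mathbf E|F(\sigma^{kl})-F(\sigma)|.$$
*If $I_1,\dots,I_d\ge0$ satisfy $\Delta_{kl}\le(1+\kappa)(I_k+I_l)$ for all $k\ne l$, then*
$$T_k\le\tfrac52(I_k+\bar I),\qquad\text{where }\ \bar I=d^{-1}\textstyle\sum_lI_l .$$

**Proof:** Let $\Delta=\sum_{k<l}\Delta_{kl}$. We first prove by induction on $d$ that, for all $w$ satisfying (2.4) and all $F$,
$$\sum_kT_k\le\frac{7\Delta}{3d}. \tag{2.7}$$
For $d=1$ we have $T_1=0$, and both (2.7) and the lemma are trivial.

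Let $d\ge2$, and fix a draw $k$ and units $i\ne j$. Write $\mathbf E_i$ for expectation given $\sigma_k=i$, and let $L$ be the draw that selects $j$. The map $\sigma\mapsto\sigma^{kL}$ is a bijection from $\{\sigma_k=i\}$ onto $\{\sigma_k=j\}$. Consequently
$$\mathbf E_jF=\mathbf E_i\{F(\sigma^{kL})h(L)\},$$
where $h(l)\propto w_{li}/w_{lj}$ and $\mathbf E_ih(L)=1$. By (2.4) and (2.6),
$$|\mathbf E_jF-\mathbf E_iF|\le\kappa\,\mathbf E_i|F(\sigma^{kL})-F(\sigma)|+\tfrac1{40}\,\mathbf E_i|\mathbf E_i(F\mid L)-\mathbf E_iF|. \tag{2.8}$$

Sum this over $j\ne i$. In the first term, $L$ runs through all draws other than $k$. For the second term, note that given $\sigma_k=i$ the remaining coordinates follow (2.1) with a matrix of order $d-1$. Apply (2.7) to the transpose of that matrix. Transposition does not change $\Delta$, since interchanging two draws and interchanging two units produce the same neighbours of $\sigma$.

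We have $T_k\le\sum_{i\ne j}\mathbf P(\sigma_k=i)\mathbf P(\sigma_k=j)|\mathbf E_jF-\mathbf E_iF|$. Use $\mathbf P(\sigma_k=j)\le\kappa/d$, average over $i$, and note that $7\kappa/120<1/16$. This gives
$$T_k\le\frac{\kappa^2}d\sum_{l\ne k}\Delta_{kl}+\frac1{16\,d(d-1)}\sum_{\substack{l<l'\\ l,l'\ne k}}\Delta_{ll'} . \tag{2.9}$$
Summing over $k$ gives $\sum_kT_k\le(2\kappa^2+1/16)\Delta/d\le7\Delta/(3d)$, which completes the induction.

Finally, insert the hypothesis on $\Delta_{kl}$ into (2.9). We obtain
$$T_k\le(1+\kappa)(\kappa^2+1/16)(I_k+\bar I)\le\tfrac52(I_k+\bar I). \qquad\Box$$

## 3 Main Results

We begin with a single stratum. Strata that are sampled independently need no separate treatment, because a union of independent NA families is NA.

**Theorem 3.1** *For a biasing function $g$ on $S$, the following statements are equivalent.*

(i) *$g(y)\le g(x)+g(z)$ for all $x<y<z$ in $S$.*

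(ii) *Every rejective sample, of any size and from any population in $S$, is NA.*

(iii) *Every rejective sample of size two, from any population in $S$, is NA.*

**Proof:** Assume (i) and put $u_i=v_i=g(x_i)$. Then (2.3) holds. Indeed, it follows from (i) when $x_a,x_b,x_c$ are distinct, and otherwise one of the two ratios equals one. In Definition 1.1 we may enlarge $B$ to the complement of $A$. Lemma 2.2 then gives (ii).

Clearly (ii) implies (iii). Lemma 2.3 with $g_1=g_2=g$ shows that (iii) implies (i). □

The functions satisfying (i) form a convex cone. It contains all positive monotone functions, all positive convex functions, and every function with $\sup g\le2\inf g$, however irregular. It does not contain $g(x)=e^{-x^2}$ on $\mathbf R$.

The same lemmas settle the dependence between two strata that share a population.

**Theorem 3.2** *For biasing functions $g_1,g_2$ on $S$, the following statements are equivalent.*

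(i) *Whenever $x,y,z\in S$ and $y$ lies strictly between $x$ and $z$, in either order,*
$$\frac{g_1(x)}{g_1(y)}+\frac{g_2(z)}{g_2(y)}\ge1 .$$

(ii) *In every non-overlapping stratified sample with two strata, of any sizes and from any population in $S$, every increasing function of the first stratum has non-positive covariance with every increasing function of the second.*

*In particular, (ii) holds if $g_1$ and $g_2$ are both increasing or both decreasing.*

**Proof:** Under (i), the vectors $u_i=g_1(x_i)$ and $v_i=g_2(x_i)$ satisfy (2.3), with ties handled as before. Apply Lemma 2.2 with $A$ and $B$ the two strata. The converse is Lemma 2.3. If $g_1,g_2$ are monotone in the same direction, one of the two ratios in (i) is at least one. □

Next we require each observation to have exactly the size-biased law, as the model of Doosti and Dewan (2010) does. The admissible class becomes smaller.

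**Theorem 3.3** *Every calibrated rejective sample, from any population in $S$ and of any admissible size, is NA if and only if $g$ is quasi-convex, that is,*
$$g(y)\le\max\{g(x),g(z)\}\qquad\text{for all } x<y<z \text{ in } S.$$

**Proof:** Let $e_r$ be the $r$th elementary symmetric polynomial. For $i\ne j$,
$$\pi_i-\pi_j=(w_i-w_j)\,\frac{e_{n-1}(w_l,\ l\ne i,j)}{e_n(w)} .$$
The fraction is positive because $n<N$. So the weights $w_i$ are ordered exactly as the numbers $g(x_i)$. If $g$ is quasi-convex, then $w_b\le\max(w_a,w_c)$ for $a<b<c$. Lemma 2.2 with $u=v=w$ gives NA.

Conversely, suppose that $x<y<z$ and $g(y)>\max\{g(x),g(z)\}$. Take one unit at $x$, one at $z$ and $K$ at $y$, and let $n=K\ge2$. All inclusion probabilities are less than one. As $K\to\infty$,
$$\pi_x\to \frac{g(x)}{g(y)}\in(0,1),\qquad \pi_z\to \frac{g(z)}{g(y)}\in(0,1).$$
The units at $y$ have a common weight, which we take to be 1. Let $p_{00},p_{10},p_{01},p_{11}$ be the joint probabilities of the inclusion indicators of $x$ and $z$. They are proportional to $1,\ Kw_x,\ Kw_z,\ \binom K2w_xw_z$. Hence
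$$p_{11}p_{00}\le\tfrac12\,p_{10}p_{01}. \tag{3.1}$$

If the sample were NA for every $K$, then (2.2) would give $p_{11}/\{K(K-1)\}\ge\pi_x\pi_z/K^2$. Pass to a subsequence along which the four probabilities converge. In the limit the two indicators are non-degenerate and have non-negative covariance. Thus $p_{11}p_{00}>0$ and $p_{11}p_{00}\ge p_{10}p_{01}$ in the limit, contradicting (3.1). □

For NA of a whole stratified sample, monotonicity is not enough. Take the population $(1,2,3)$ and two strata of sizes two and one. Let $g_1$ and $g_2$ take the values $(1,3,3)$ and $(1,1,3)$ on it. The two observations of the first stratum satisfy
$$\mathbf P(Y_1=3,Y_2=1)=\tfrac1{14}<\big(\tfrac4{14}\big)^2=\mathbf P(Y_1=3)\mathbf P(Y_2=1),$$
so (2.2) fails. Mild bias does preserve NA, however, with a tolerance that does not depend on the population, the number of strata or their sizes.

**Theorem 3.4** *If a positive $N\times N$ matrix satisfies (2.4) with $\kappa=21/20$, then the random permutation (2.1) is NA. Consequently, put $g_0\equiv1$ and suppose that*
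$$\sup_S\,(g_l/g_m)\le\tfrac{21}{20}\,\inf_S\,(g_l/g_m),\qquad 0\le l,m\le M. \tag{3.2}$$
*Then all the observations of any non-overlapping stratified sample are jointly NA. The constant $21/20$ cannot be replaced by a number greater than $2$.*

**Proof:** The second assertion follows from the first by appending $N-n$ rows of ones to $w$. The last follows from Theorem 3.1, taking $M=1$ and $g_1$ with values $1,t,1$ at three consecutive points, where $t>2$.

We prove the first assertion by induction on $N$, the case $N=1$ being trivial. Let $A,B$ be a partition of the draws into non-empty sets, and let $F(\sigma_A)$ and $G(\sigma_B)$ be increasing. As in the equal-weight argument of Joag-Dev and Proschan (1983), we condition on the draw $R$ that selects the smallest unit, 1. The conditional covariance of $F$ and $G$ is non-positive by the induction hypothesis. It remains to show that
$$\mathrm{Cov}(F_R,G_R)\le0,\qquad\text{where } F_k=\mathbf E(F\mid R=k),\quad G_k=\mathbf E(G\mid R=k).$$

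Fix $b\in B$ and write $\mathbf E^*$ for expectation given $R=b$. This conditional law has the form (2.1), with order $d=N-1$. On $\{R=b\}$ put, for $k\ne b$,
$$\nabla_k=F(\sigma)-F(\sigma^{kb}),\qquad I_k=\mathbf E^*\nabla_k,\qquad \bar I=d^{-1}\sum_{k\ne b}I_k .$$
The interchange lowers coordinate $k$ to 1, and $F$ does not depend on coordinate $b$. So $\nabla_k\ge0$, and $\nabla_k=0$ for $k\in B$.

Let $k,l\ne b$ be distinct. If $\sigma_l>\sigma_k$, then $\sigma^{kl}\ge\sigma^{lb}$ in every coordinate except $b$, and hence $F(\sigma)-F(\sigma^{kl})\le\nabla_l$. The case $\sigma_k>\sigma_l$ is symmetric. Therefore
$$\mathbf E^*\{F(\sigma)-F(\sigma^{kl})\}_+\le I_k+I_l .$$
The substitution $\sigma\mapsto\sigma^{kl}$ bounds the mean of the negative part by $\kappa(I_k+I_l)$. Thus Lemma 2.4 applies to the conditional law.

For $k\ne b$, the map $\sigma\mapsto\sigma^{kb}$ takes $\{R=b\}$ onto $\{R=k\}$. Hence $F_k=\mathbf E^*\{F(\sigma^{kb})h_k(\sigma_k)\}$, where $h_k(j)\propto w_{bj}/w_{kj}$ and $\mathbf E^*h_k(\sigma_k)=1$. It follows that
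$$F_b-F_k=\mathbf E^*\{h_k(\sigma_k)\nabla_k\}-\mathrm{Cov}^*\{F,h_k(\sigma_k)\}.$$
The first term lies in $[I_k/\kappa,\kappa I_k]$. By (2.6) and Lemma 2.4, the covariance equals $\theta_k(I_k+\bar I)/16$ for some $|\theta_k|\le1$. Combine $-\theta_kI_k/16$ with the first term, and use $1/\kappa-1/16\ge7/8$. Setting $I_b=\alpha_b=\varepsilon_b=0$, we obtain for every $k$
$$F_b-F_k=\alpha_k+\varepsilon_k,\qquad \alpha_k\ge\tfrac78I_k,\qquad \alpha_k=0\ \text{ for }k\in B,\qquad |\varepsilon_k|\le\bar I/16 .$$
By (2.5),
$$\mathbf E\alpha_R\ge\frac78\cdot\frac{N-1}{\kappa N}\,\bar I\ge\frac5{12}\,\bar I,\qquad\text{so that}\qquad|\varepsilon_k|\le\tfrac3{20}\,\mathbf E\alpha_R .$$

The same argument applied to $G$, with a fixed $a\in A$, gives $G_a-G_k=\beta_k+\varepsilon_k'$. Here $\beta_k\ge0$, $\beta_k=0$ for $k\in A$, and $|\varepsilon_k'|\le\frac3{20}\mathbf E\beta_R$.

Since $\alpha_k\beta_k=0$ for every $k$, we have $\mathrm{Cov}(\alpha_R,\beta_R)=-\mathbf E\alpha_R\,\mathbf E\beta_R$. Moreover $|\mathrm{Cov}(\alpha_R,\varepsilon'_R)|\le2\,\mathbf E\alpha_R\max_k|\varepsilon'_k|$, and the analogous bound holds for $\mathrm{Cov}(\varepsilon_R,\beta_R)$. Altogether,
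$$\mathrm{Cov}(F_R,G_R)\le\Big(-1+\frac3{10}+\frac3{10}+\frac9{400}\Big)\mathbf E\alpha_R\,\mathbf E\beta_R\le0 . \qquad\Box$$

Finally, we show that the choice of design matters.

**Theorem 3.5** *Successive samples, recorded in the order drawn, are NA for all populations in $S$ and all sample sizes if and only if $g$ is constant. For $g(x)=x$ on $(0,\infty)$, NA can fail with an arbitrarily small sampling fraction $n/N$.*

**Proof:** For constant $g$ this is the theorem of Joag-Dev and Proschan (1983).

Suppose that $g(x)=\alpha\ne\beta=g(y)$. Take $\lceil e^{\alpha\tau}\rceil$ units at $x$ and $\lceil e^{\beta\tau}\rceil$ units at $y$, and let $n=N$. We use the standard representation of successive sampling by exponential clocks; see Pitman and Tran (2015), who also study the last draws by Poisson approximation. Give unit $i$ an independent exponential time with rate $g(x_i)$. The units are then drawn in increasing order of their times.

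As $\tau\to\infty$, the times of the two types, shifted by $-\tau$, converge on every half-line $(t_0,\infty)$ to independent Poisson processes. Their intensities are $\alpha e^{-\alpha t}$ and $\beta e^{-\beta t}$. The superposition of the limits has infinitely many points, no ties, and finitely many points on each such half-line. So the types of the last two draws converge jointly to the types of its two largest points, $t_1>t_2$.

Given the points, these types are independent. A point at $t$ has type $x$ with probability
$$p(t)=\frac{\alpha e^{-\alpha t}}{\alpha e^{-\alpha t}+\beta e^{-\beta t}},$$
which is strictly monotone in $t$. With $\Lambda(t)=e^{-\alpha t}+e^{-\beta t}$, we have $\Lambda(t_1)=V_1$ and $\Lambda(t_2)=V_1+V_2$, where $V_1,V_2$ are independent standard exponential variables. Put $q=p\circ\Lambda^{-1}$. Then
$$\mathrm{Cov}(Y_{N-1},Y_N)\longrightarrow(x-y)^2\,\mathrm{Cov}\{q(V_1),q(V_1+V_2)\}.$$
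The limit is positive, because $q(s)$ and $\mathbf Eq(s+V_2)$ are strictly monotone in the same direction. Hence NA fails for large $\tau$.

For $g(x)=x$, fix such a population, with $N_0$ units, and add any fixed number of units of size $\delta$. As $\delta\to0$, the law of the first $N_0$ draws converges to the previous one. The positive covariance therefore persists with $n=N_0$, while $N$ is as large as we please. □

**Remark 1:** Theorem 3.3 transfers the standard NA inequalities to size-biased draws. Let $g$ be quasi-convex and let the sample be calibrated. Let $Y_1^*,\dots,Y_n^*$ be independent with the size-biased law, and let $h_1,\dots,h_n$ be all increasing or all decreasing. Theorem 1 of Shao (2000) gives
$$\mathbf E\,\varphi\Big(\sum_{k=1}^nh_k(Y_k)\Big)\le\mathbf E\,\varphi\Big(\sum_{k=1}^nh_k(Y_k^*)\Big)$$
for every convex $\varphi$. For increasing convex $\varphi$, it gives the same comparison for the maxima of the partial sums.

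For example, let $g$ be monotone and $\mu=N^{-1}\sum_ig(x_i)$. Then $n^{-1}\sum_k1/g(Y_k)$ is unbiased for $1/\mu$. For every convex loss, its risk is at most its risk under independent size-biased sampling.

**Remark 2:** The proof of Theorem 3.3 also yields NA samples with a prescribed size-biased *density* $gf^X/\mu$, for quasi-convex $g$ on an interval carrying $f^X$. Divide the interval into $N$ consecutive cells of equal $f^X$-mass, and let $p_i$ be the mass of cell $i$ under $gf^X/\mu$. For $a<b<c$, every value of $g$ in cell $b$ is at most the larger of its infima over cells $a$ and $c$. Hence $p_b\le\max(p_a,p_c)$.

If $n\max_ip_i<1$, select $n$ cells by the calibrated design with $\pi_i=np_i$. Then draw one point independently in each selected cell, from the conditional size-biased law. By the quantile transform, observation $k$ is an increasing function of $\sigma_k$ and of its own independent uniform variable. The sample is therefore exchangeable and NA, with marginal density $gf^X/\mu$.

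**Remark 3:** Two questions remain open. The best constant in Theorem 3.4 lies in $[21/20,2]$, and Theorem 3.1 shows that it equals 2 for a single stratum; we do not know whether it equals 2 in general. Also, Theorem 3.5 uses the order of the draws. It does not decide whether a successive sample with monotone $g$ becomes NA after a uniform random shuffle.
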